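# ONE CENTER AT A TIME: A SHORT PROOF OF THE GAUSSIAN CLUSTER CERTIFICATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaussians with nearby centers are almost linearly dependent, yet the space they span is stable. The cluster certificate of Anonymous (2027) quantifies this stability against fixed Hermite measurements. It gives a separation-independent angle law, an endpoint extremizer and a first-order minimax constant. We prove the complete theorem from one recursion. Each Gaussian is a resolvent of the same weighted shift applied to a fixed vector, so the span can be built one center at a time. The recursion remains smooth when centers collide, and its signs identify the worst configuration. Its linear term and the triangle inequality give the sharp constants. The argument needs no Schur polynomials, tableau counts, determinants or unbounded operators.

## 1 INTRODUCTION

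A basis can degenerate while its span converges. For a cluster of $n$ Gaussians, the limiting span consists of the first $n$ Hermite functions at the collision point. Theorem 1 of Anonymous (2027) determines how far the span can tilt from a fixed Hermite space as the centers move through an interval. Its proof, the only earlier one we know, expresses every entry of an infinite matrix through a hook Schur polynomial. It then counts tableaux to control collisions and uses oscillator identities to study the limit. The statement itself mentions none of these entries: *can the angle be controlled without computing them?*

It can, because each center acts on the span through one triangular operator. All the required information is visible in the three nonzero blocks of that operator.

**Contributions.** Our contribution is a simpler proof of the existing theorem, with the same hypotheses and constants. Section 2 states the result, and Section 3 compares the two arguments. Appendix A contains the whole proof. It starts from the classical Hermite expansion of a Gaussian and assumes no result of the source paper.

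## 2 FIXED MEASUREMENTS AND THE CLUSTER CERTIFICATE

**Model.** Fix a width $\sigma>0$ and an anchor $m_0$. Let $h_0,h_1,\dots$ be the orthonormal Hermite basis of real $L^2(\mathbb R)$ with this width and anchor. By the Hermite generating function, the unit Gaussian centered at $m_0+\sqrt2\sigma t$ is

$$u_t(x)=(\pi\sigma^2)^{-1/4}e^{-(x-m_0-\sqrt2\sigma t)^2/(2\sigma^2)}=e^{-t^2/2}\sum_{k\ge0}\frac{t^k}{\sqrt{k!}}\,h_k(x). \tag{1}$$

Write $H_n=[h_0,\dots,h_{n-1}]$, $E=\operatorname{range}H_n$ and $\Phi(z)=[u_{z_1},\dots,u_{z_n}]$. Let $\mathcal Z_b$ be the set of $z\in[-b,b]^n$ with distinct entries, and let $\mathbf 1=(1,\dots,1)$.

**Coordinates.** An appearance matrix $c\in\mathbb R^{n\times p}$ with nonzero rows defines the $p$-channel field $f=\Phi(z)c$. The fixed-measurement chart is

$$q=H_n^*\Phi(z)c,\qquad f=A(z)q,\qquad A=\Phi(H_n^*\Phi)^{-1}. \tag{2}$$

*Geometry tangents* are derivatives of $f$ in $z$ at fixed $q$. *Appearance tangents* are derivatives in $q$ at fixed $z$. Their canonical correlation $\rho$ is the largest cosine between nonzero tangents of the two kinds.

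**Angles.** For $n$-dimensional subspaces $S,S'$ with orthogonal projections $P,P'$, the sine of the largest principal angle is

$$\delta(S,S')=\|(I-P')P\|=\max_{v\in S,\ \|v\|=1}\operatorname{dist}(v,S').$$

The worst value for Hermite probes, and the best worst value over all fixed probe spaces, are

$$\Delta_n(b)=\sup_{z\in\mathcal Z_b}\delta(\operatorname{range}\Phi(z),E),\qquad \mathfrak R_n(b)=\inf_{\dim F=n}\ \sup_{z\in\mathcal Z_b}\delta(\operatorname{range}\Phi(z),F).$$

**Theorem 1 (Gaussian cluster certificate; Anonymous, 2027).** Let $n,p\ge1$ and $b>0$.

**(a)** We have $\Delta_n(b)<1$. Moreover, $\delta(\operatorname{range}\Phi(z),E)\to\Delta_n(b)$ as $z\in\mathcal Z_b$ tends to either $b\mathbf 1$ or $-b\mathbf 1$.

**(b)** The worst angle satisfies

$$\frac{\sqrt n\,b}{\sqrt{1+nb^2}}\le\Delta_n(b)\le\min\{1,\sqrt n\,b\}.$$

**(c)** As $b\to0$, $\mathfrak R_n(b)=\sqrt n\,b+O_n(b^3)$. Explicitly, for every $b>0$,

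$$\sqrt n\,b-2(\sqrt n\,b)^3\le\mathfrak R_n(b)\le\sqrt n\,b.$$

**(d)** For every $z\in\mathcal Z_b$, the matrix $H_n^*\Phi(z)$ is invertible, so Eq. (2) is an invertible appearance chart. For all appearances,

$$\rho\le\Delta_n(b),\qquad I\preceq A^*A\preceq\frac{I}{1-\Delta_n(b)^2}.$$

## 3 THE RESOLVENT CONSTRUCTION AND ITS SCOPE

**One operator generates the cluster.** Let $Jh_k=h_{k+1}/\sqrt{k+1}$. The sum in Eq. (1) is then the geometric series $(I-tJ)^{-1}h_0$, and partial fractions give

$$\operatorname{range}\Phi(z)=(I-z_nJ)^{-1}\cdots(I-z_1J)^{-1}E.$$

The right side is an $n$-dimensional space even when centers coincide. Each factor sends the graph of a linear map $E\to E^\perp$ to another such graph. The resulting update, Eq. (5), replaces several separate calculations (Table 1).

Table 1: **Ingredients of the two proofs.**

| Step | Anonymous (2027), Appendix N | Appendix A below |
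|---|---|---|
| The span is a graph | Vandermonde matrix and polynomial remainders | Partial fractions and the recursion |
| An endpoint is worst | Hook-Schur identity and tableau positivity | Signs in the recursion |
| Collision limits exist | Hook-content formula and dominated convergence | Continuity of the recursion |
| $\Delta_n(b)<1$ | Normal ordering and a determinant | The recursion holds at the endpoint |
| $\Delta_n(b)\le\sqrt n\,b$ | Commutator with the translation generator | Linear term and triangle inequality |
| Minimax constant | Spherical triangle inequality | The same triangle inequality |

**Scope of the argument.** We prove every assertion of the source's Theorem 1, which concerns one-dimensional Gaussians of a common width. The source's appendix also gives decoder truncation estimates and a slightly sharper intermediate lower bound on $\mathfrak R_n(b)$ at finite radius. These lie outside that theorem, and we do not reprove them.

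## 4 RELATED WORK

The closest work is Anonymous (2027). We keep its graph viewpoint and its derivation of the correlation and Gram bounds. We also keep three of its choices: entrywise comparison with the endpoint, a single matrix entry for the lower bound, and opposite endpoints for the minimax bound. What changes is the recursive construction of the graph, the derivation of its properties, and the subdivision argument for the upper bound.

Ostrovskii & Shcherbakov (2025) use Schur positivity of interpolation residuals in a related extremal problem for linear recurrences, where coinciding roots are also extremal. Batenkov et al. (2021) compare clustered Fourier spans with their confluent limits through divided differences.

Our tools are classical. The shift $J$ is the inverse annihilation operator of Mehta et al. (1992), and an equivalent form of the single-Gaussian resolvent identity appears in Tavassoly (2009, Eq. (7)). Writing a span of resolvents over a common denominator is standard for rational Krylov spaces (Ruhe, 1984; Berljafa & Güttel, 2015). The block update is the usual graph transform, and $\delta$ is the gap metric (Kato, 1966).

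## 5 CONCLUSION

The cluster certificate follows from adding centers one at a time. The signs of the shift locate the worst cluster. The single weight $1/\sqrt n$ joining $E$ to its complement contributes once for each of the $n$ centers, which explains the constant $\sqrt n$.

## APPENDIX

## A PROOF OF THE CLUSTER CERTIFICATE

### A.1 Angles and graphs

On $n$-dimensional subspaces, $\delta$ is a unitarily invariant metric. It is symmetric because, for orthonormal bases $Q,Q'$, the number $\sqrt{1-\delta^2}$ is the least singular value of the square matrix $Q'^*Q$. The triangle inequality follows by taking norms in

$$(I-P'')P=(I-P'')(I-P')P+(I-P'')P'P.$$

For a linear map $T:E\to E^\perp$, write $\operatorname{gr}T=\{x+Tx:x\in E\}$. The vector $x+Tx$ has squared norm $\|x\|^2+\|Tx\|^2$. Its distance from $E$ is $\|Tx\|$, and its distance from $\operatorname{gr}T'$ is at most $\|(T-T')x\|$. Hence

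$$\delta(\operatorname{gr}T,E)=\frac{\|T\|}{\sqrt{1+\|T\|^2}},\qquad \delta(\operatorname{gr}T,\operatorname{gr}T')\le\|T-T'\|. \tag{3}$$

### A.2 Resolvents build the graph

Define $Jh_k=h_{k+1}/\sqrt{k+1}$. Since $\|J^k\|=1/\sqrt{k!}$, the series $(I-tJ)^{-1}=\sum_k t^kJ^k$ converges in norm for every $t$. On $E\oplus E^\perp$, write

$$J=\begin{bmatrix}U&0\\R&V\end{bmatrix}. \tag{4}$$

The block $R$ sends $h_{n-1}$ to $h_n/\sqrt n$ and annihilates $h_0,\dots,h_{n-2}$. The block $V$ is a restriction of $J$, so $(I-tV)^{-1}=\sum_k t^kV^k$ also converges for every $t$.

For any $z\in\mathbb R^n$, with repetitions allowed, define $T(z)=T_n$ by

$$\boxed{\,T_0=0,\qquad T_i=(I-z_iV)^{-1}\big[z_iR+T_{i-1}(I-z_iU)\big].\,} \tag{5}$$

The map $z\mapsto T(z)$ is smooth in operator norm. By Eq. (3), the space $S(z)=\operatorname{gr}T(z)$ depends continuously on $z$.

**Proposition A.1 (Gaussian span).** If $z_1,\dots,z_n$ are distinct, then $u_{z_1},\dots,u_{z_n}$ form a basis of $S(z)$.

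*Proof.* For $x\in E$ and $y\in E^\perp$, the vector $(I-z_iJ)(x+y)$ lies in $\operatorname{gr}T_{i-1}$ exactly when

$$(I-z_iV)y-z_iRx=T_{i-1}(I-z_iU)x,$$

that is, when $y=T_ix$. Thus $\operatorname{gr}T_i=(I-z_iJ)^{-1}\operatorname{gr}T_{i-1}$, and $S(z)=\prod_l(I-z_lJ)^{-1}E$.

The polynomials $r_i(s)=\prod_{l\ne i}(1-z_ls)$ form a basis of the polynomials of degree below $n$, because their reversals $s^{n-1}r_i(1/s)=\prod_{l\ne i}(s-z_l)$ are the Lagrange basis up to nonzero factors. Since $J^kh_0=h_k/\sqrt{k!}$, the vectors $r_i(J)h_0$ form a basis of $E$. Their images form a basis of $S(z)$, and by Eq. (1) these images are

$$\prod_l(I-z_lJ)^{-1}\,r_i(J)h_0=(I-z_iJ)^{-1}h_0=e^{z_i^2/2}u_{z_i}.\qquad\square$$

### A.3 The recursion gives the certificate

**Endpoint extremality: part (a).** Use the orthonormal basis $(-1)^{n-1-j}h_j$, $0\le j<n$, in $E$, and keep the basis $h_k$, $k\ge n$, in $E^\perp$. In these bases, $R$, $-U$ and $V$ have nonnegative entries. For $z\in[-b,b]^n$, induction in Eq. (5) therefore gives the entrywise bound

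$$|T_i(z)|\le\Big(\sum_{k\ge0}b^kV^k\Big)\big[bR+T_{i-1}(b\mathbf 1)\,(I+b(-U))\big]=T_i(b\mathbf 1).$$

Thus $|T(z)x|\le T(b\mathbf 1)|x|$ entrywise, and $\|T(z)\|\le\|T(b\mathbf 1)\|$. Since $b\mathbf 1$ is a limit of points of $\mathcal Z_b$, Proposition A.1, Eq. (3) and continuity yield

$$\Delta_n(b)=\delta(S(b\mathbf 1),E)=\frac{\|T(b\mathbf 1)\|}{\sqrt{1+\|T(b\mathbf 1)\|^2}}<1. \tag{6}$$

Put $E_t=S(t\mathbf 1)$, so that $E_0=E$. Translation by $\sqrt2\sigma t$ is unitary and sends $u_s$ to $u_{s+t}$. It therefore sends $S(z)$ to $S(z+t\mathbf 1)$ when the centers are distinct, and by continuity for all $z$. With Eq. (6) and the symmetry of $\delta$, this gives

$$\delta(E_s,E_t)=\Delta_n(|s-t|)\qquad(s\ne t). \tag{7}$$

In particular, $\delta(E_{\pm b},E)=\Delta_n(b)$, and continuity gives both endpoint limits.

**Radius law: part (b).** We have $Uh_{n-1}=0$ and $V^*h_n=0$. Step $i$ of Eq. (5) therefore adds exactly $z_i/\sqrt n$ to the corner entry:

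$$\langle h_n,T_ih_{n-1}\rangle=\frac{z_i}{\sqrt n}+\langle h_n,T_{i-1}h_{n-1}\rangle.$$

Hence $\|T(b\mathbf 1)\|\ge\sqrt n\,b$, and Eq. (6) gives the lower bound.

For the upper bound, Eq. (5) gives $T_i(t\mathbf 1)=i\,tR+O_n(t^2)$ as $t\to0$, by induction on $i$. Divide $[0,b]$ into $m$ equal steps. By the triangle inequality and Eqs. (6)–(7),

$$\Delta_n(b)\le m\,\Delta_n(b/m)\le m\,\big\|T\big(\tfrac bm\mathbf 1\big)\big\|\ \xrightarrow[m\to\infty]{}\ nb\,\|R\|=\sqrt n\,b.$$

**Optimal probes: part (c).** Both $E_b$ and $E_{-b}$ are limits of spaces $S(z)$ with $z\in\mathcal Z_b$. Every $n$-dimensional $F$ therefore satisfies

$$2\sup_{z\in\mathcal Z_b}\delta(S(z),F)\ge\delta(E_b,F)+\delta(E_{-b},F)\ge\delta(E_b,E_{-b})=\Delta_n(2b).$$

Using part (b), and taking $F=E$ for the upper bound, we obtain

$$\frac{\sqrt n\,b}{\sqrt{1+4nb^2}}\le\mathfrak R_n(b)\le\sqrt n\,b.$$

The claim follows from $(1+4nb^2)^{-1/2}\ge1-2nb^2$.

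**Chart, Gram matrix and correlation: part (d).** Let $z\in\mathcal Z_b$, and identify $E$ with $\mathbb R^n$ through $H_n$. By Proposition A.1, $\Phi$ maps $\mathbb R^n$ bijectively onto $\operatorname{gr}T(z)$. On this graph, $H_n^*$ is the bijection $x+T(z)x\mapsto x$. Thus $H_n^*\Phi$ is invertible and $Ax=x+T(z)x$. By Eq. (6),

$$I\preceq A^*A=I+T(z)^*T(z)\preceq\big(1+\|T(b\mathbf 1)\|^2\big)I=\frac{I}{1-\Delta_n(b)^2}.$$

In each channel, $f=q+T(z)q$. Every geometry tangent $g$ therefore lies in $(E^\perp)^p$, while every appearance tangent $a$ lies in $S(z)^p$. Applying the projection $P_{E^\perp}$ channelwise gives

$$|\langle a,g\rangle|=|\langle P_{E^\perp}a,g\rangle|\le\delta(S(z),E)\,\|a\|\,\|g\|\le\Delta_n(b)\,\|a\|\,\|g\|.$$

Hence $\rho\le\Delta_n(b)$, which completes the proof of Theorem 1. $\square$
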